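\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Sample size limits for testing\\ instrumental variables with treatment clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variable estimates for clusters of treatments are causal under restrictions on unclustered choices, for which \citet{nos} derive testable conditions. This paper determines, up to constants, the sample size needed to detect violations of these conditions. We consider $J$ treatments in clusters of equal size $s$, a finite outcome, and a design that spreads half of the offers evenly over a control cluster and half evenly over the other treatments. The violation is a fixed fraction $\gamma$ of a bound $\eta\le1/4$ on noncompliance. The required sample size is of order $J$ without clustering and $J^2/\log J$ with two clusters. For any cluster size it is of order $J+s^2/\log(2s)+(Js)^{1-1/d}$, provided that $\eta$ is small enough and $\gamma_d<\gamma<\gamma_{d-1}$, where $\gamma_d=\sup_{t>0}\tanh^2t/\cosh^2((d-1)t)$. The lower bounds hold for every test, and we construct a test that attains them.
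\end{abstract}

\section{Introduction}\label{sec:intro}

Students choose among dozens of fields of study, but causal effects are usually reported for a few groups of fields \citep{kirkeboen}. \citet{nos}, henceforth NOS, show when instrumental variable (IV) estimation with such treatment clusters recovers an average of local average treatment effects (LATEs). Their assumptions restrict choices among the unclustered treatments, and imply equalities and inequalities that can be checked with unclustered data. NOS caution that a classification may survive these checks without being valid. How much data does it take to expose an invalid classification, and how much could a better test help?

This paper answers both questions for $J$ treatments in clusters of equal size $s$, with a finite outcome and half of the offers in a control cluster. We measure a violation by the total amount by which the conditions of NOS fail, as a fraction $\gamma$ of a bound $\eta\le1/4$ on the noncompliance rate. Define
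\begin{align}\label{eq:gamma}
\gamma_d=\sup_{t>0}\frac{\tanh^2t}{\cosh^2((d-1)t)},\qquad\text{so that}\quad\gamma_1=1,\quad\gamma_2=\frac14,\quad\gamma_3=\frac{5\sqrt5-11}{2}.
\end{align}
If $\gamma_d<\gamma<\gamma_{d-1}$ and $\eta$ is small enough, the smallest sample size at which some test detects all such violations is of order
\begin{align}\label{eq:rate}
J+\frac{s^2}{\log(2s)}+(Js)^{1-1/d}.
\end{align}
The requirement that $\eta$ be small is used only to show that the third term is necessary.

The result has three implications. First, a coarse classification is easy to estimate and hard to falsify. With two clusters, the precision of the IV estimate does not deteriorate with $J$, but falsification takes order $J^2/\log J$ observations. The stricter assumptions for unclustered treatments take order $J$. Second, for intermediate cluster sizes the size of the violation determines the exponent. With $\sqrt J$ clusters and small $\eta$, the requirement jumps from $J$ to $J^{9/8}$ as $\gamma$ falls below $\gamma_3\approx0.090$, and it jumps again at each later threshold. Third, testing the conditions one at a time with a Bonferroni or Holm correction takes at least order $J^2$ observations for every cluster size. This can be reduced to order $J$ for bounded cluster sizes, but no test reduces it below $J^2/\log J$ for two clusters.

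The literature on IV validity mostly derives testable implications and tests them for a fixed number of treatments. \citet{kitagawa} and \citet{mourifie} treat binary treatments, \citet{bai} unclustered encouragement designs, and \citet{kaido} general restrictions on response types. \citet{boushehrian} bound the number of inequalities in a sharp characterization, and \citet{chen} show that tests of monotonicity have little power in a finite population model. Our lower bounds assume only that a test has correct size under the NOS assumptions, so sharper implications cannot circumvent them.

Our proofs build on the literature on testing high-dimensional distributions. Priors with matching moments were used for one-sided hypotheses by \citet{juditsky} and \citet{blanchard}, and for support size by \citet{rrss} and \citet{wuyang}. The closest work is \citet{aliakbarpour}. They show that order $N/\log N$ observations are necessary and sufficient to test whether $N$ probabilities all exceed a threshold, or satisfy inequalities between disjoint pairs. Our second term adapts their construction to the IV model. For overlapping inequalities such as ours, their upper bound for arbitrary partial orders is of order $N$, which is $J^2$ here. They also prove a lower bound $N^{1-\Theta(\sqrt\varepsilon)-o(1)}$ for testing monotonicity on the hypercube at distance $\varepsilon$, without a matching test. To our knowledge, the rate \eqref{eq:rate}, the exact thresholds \eqref{eq:gamma}, and the test that attains them are new.

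Section~\ref{sec:setting} defines the testing problem, and Section~\ref{sec:main} gives the required sample size. Section~\ref{sec:tests} describes the tests, Section~\ref{sec:rdd} considers a fuzzy regression discontinuity design (RDD), and Section~\ref{sec:conc} concludes.

\section{IV with treatment clusters}\label{sec:setting}

The treatment $D$ and the instrument $Z$, which we call the offer, take values in $\{1,\dots,J\}$. This set is partitioned into $C\ge2$ clusters $S_1,\dots,S_C$ of size $s=J/C$. Write $S(z)$ for the cluster that contains $z$. The control cluster is $S_b$, and $R=J-s\ge J/2$ treatments lie outside it. Offers are assigned with
\begin{align}\label{eq:design}
\Prob[Z=k]=\frac1{2s}\ \text{ for }k\in S_b,\qquad\Prob[Z=j]=\frac1{2R}\ \text{ for }j\notin S_b.
\end{align}
With two clusters, all offers are equally likely. The outcome $Y$ lies in a given set of $M\ge2$ values. Potential choices and outcomes are $D(z)$ and $Y(l)$, with $D=D(Z)$ and $Y=Y(D)$.

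\begin{assumption}[IV assumptions]\label{ass:iv}
The potential choices and outcomes are jointly independent of $Z$, and the $C\times C$ matrix with entries $\Prob[D\in S_{a'}|Z\in S_a]$ is nonsingular.
\end{assumption}

\begin{assumption}[Noncompliance]\label{ass:eta}
$\Prob[D\notin S_b|Z\in S_b]+\Prob[D\notin S(Z)|Z\notin S_b]\le\eta$.
\end{assumption}

With two clusters, Assumption~\ref{ass:eta} says that the first stage is at least $1-\eta$. We maintain these two assumptions and test the next one.

\begin{assumption}[Cluster response types]\label{ass:nos}
For all $j\notin S_b$ and $k\in S_b$, with probability one either $D(j)=D(k)$, or $D(j)\in S(j)$ and $D(k)\in S_b$.
\end{assumption}

This is the conjunction of the monotonicity, irrelevance, and control group assumptions of NOS; see their Table~2. Call a pair $c=(l,y)$ a cell, let $p_z(l,y)=\Prob[D=l,Y=y|Z=z]$, and let $\phi_{ljk}^y=p_j(l,y)-p_k(l,y)$. For $j\notin S_b$ and $k\in S_b$, Proposition~1 of NOS states that Assumptions~\ref{ass:iv} and \ref{ass:nos} imply
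\begin{align}\label{eq:cond}
\phi_{ljk}^y\ge0\ \text{ if }l\in S(j),\qquad\phi_{ljk}^y\le0\ \text{ if }l\in S_b,\qquad\phi_{ljk}^y=0\ \text{ otherwise}.
\end{align}
With $x_+=\max(x,0)$, define the violation of these conditions as
\begin{align}\label{eq:V}
V=\frac1{Rs}\sum_{j\notin S_b}\sum_{k\in S_b}\sum_y\Bigg[\sum_{l\in S(j)}(-\phi_{ljk}^y)_++\sum_{l\in S_b}(\phi_{ljk}^y)_++\sum_{l\notin S(j)\cup S_b}|\phi_{ljk}^y|\Bigg],
\end{align}
and write $V=V_1+V_2+V_3$ for the contributions of the three terms in brackets.

The contribution of the pair $(j,k)$ to \eqref{eq:V}, before division by $Rs$, is at most
\[
\Prob[D(j)\ne D(k),\,D(k)\notin S_b]+\Prob[D(j)\ne D(k),\,D(j)\notin S(j)].
\]
Assumption~\ref{ass:nos} excludes both events. Hence, on average over pairs of offers, a share of at least $V/2$ of the population responds in an excluded way. These responses generate the bias terms in Lemma~1 of NOS. The same display shows that $V\le\eta$.

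Fix $\alpha\in(0,1/2)$, $\eta\in(0,1/4]$, and $\gamma\in(0,1)$. A test is a possibly randomized decision based on $n$ independent draws of $(Y,D,Z)$. The \emph{required sample size} $n^*$ is the smallest $n$ for which some test, over all populations that satisfy Assumptions~\ref{ass:iv} and \ref{ass:eta},
\begin{enumerate}
\item rejects with probability at most $\alpha$ if Assumption~\ref{ass:nos} holds, and
\item rejects with probability at least $1-\alpha$ if $V\ge\gamma\eta$.
\end{enumerate}
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that may depend on $\alpha$, $\eta$, $\gamma$, $M$, and the integer $d$ below, but not on $C$ or $s$.

\section{The required sample size}\label{sec:main}

This section starts with two treatment clusters, and then allows for any number of clusters.

\subsection{Two treatment clusters}

\begin{theorem}[Sample size with two clusters]\label{thm:two}\ \\
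In the setting of Section~\ref{sec:setting} with $C=2$, for every $\eta\in(0,1/4]$ and $\gamma\in(0,1)$,
\[
n^*\asymp\frac{J^2}{\log J}.
\]
\end{theorem}

This follows from Theorem~\ref{thm:main} below. In the populations behind the lower bound, every control offer leads to a control treatment, so that monotonicity holds and only irrelevance fails. A share $\eta$ takes a control treatment after any other offer. On average over pairs of offers, at least a fraction $\gamma$ of these individuals violates irrelevance, and $\gamma$ may be close to one. The conditions \eqref{eq:cond} reveal this in the population, but no test finds it reliably with $o(J^2/\log J)$ observations.

\subsection{Multiple treatment clusters}

The thresholds in \eqref{eq:gamma} are strictly decreasing. They tend to zero, since $\tanh t\le t$ and $u\le\cosh u$ give $\gamma_d\le(d-1)^{-2}$.

\begin{theorem}[Sample size with multiple clusters]\label{thm:main}\ \\
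In the setting of Section~\ref{sec:setting}, let $d\ge2$ be an integer. For all $C\ge2$ and $s\ge1$:
\begin{enumerate}
\item[(a)] If $\gamma>\gamma_d$, then $n^*\lesssim J+s^2/\log(2s)+(Js)^{1-1/d}$.
\item[(b)] For every $\gamma\in(0,1)$, $n^*\gtrsim J+s^2/\log(2s)$.
\item[(c)] If $\gamma<\gamma_{d-1}$, there is an $\eta_0=\eta_0(\gamma,d)>0$ such that $n^*\gtrsim(Js)^{1-1/d}$ for $\eta\le\eta_0$.
\end{enumerate}
In particular, $n^*$ is of order \eqref{eq:rate} if $\gamma_d<\gamma<\gamma_{d-1}$ and $\eta\le\eta_0$.
\end{theorem}

Appendices~\ref{A:upper} to \ref{A:lower} contain the proof. For Theorem~\ref{thm:two}, set $s=J/2$ and apply (a) and (b) with any $d$ such that $\gamma_d<\gamma$. Table~\ref{tab:rates} lists three cases.

\begin{table}[t]
\centering
\caption{Order of the required sample size}\label{tab:rates}
\begin{tabular}{lccc}
\toprule\toprule
Violation & No clustering ($s=1$) & $s=\sqrt J$ & Two clusters ($s=J/2$)\\
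\midrule
$\gamma_3<\gamma<1$ & $J$ & $J$ & $J^2/\log J$\\
$\gamma_4<\gamma<\gamma_3$ & $J$ & $J^{9/8}$ & $J^2/\log J$\\
$\gamma_5<\gamma<\gamma_4$ & $J$ & $J^{6/5}$ & $J^2/\log J$\\
\bottomrule\bottomrule
\end{tabular}

\smallskip
\parbox{.88\textwidth}{\footnotesize Notes: $\gamma_3\approx0.090$, $\gamma_4\approx0.044$, and $\gamma_5\approx0.026$. The lower bounds $J^{9/8}$ and $J^{6/5}$ require $\eta\le\eta_0$. All other bounds hold for every $\eta\le1/4$.}
\end{table}

Each term in \eqref{eq:rate} has its own source. The first is the cost of testing the equalities in \eqref{eq:cond}. The other two come from the inequalities for the control cells $c$, which state that
\[
\max_{j\notin S_b}p_j(c)\le\min_{k\in S_b}p_k(c).
\]
The second term is the cost of approximately locating the ceilings on the right. Once they are located, the null hypothesis confines each of the $RsM$ probabilities on the left to a bounded interval. Finitely many moments then reveal a violation, and $\gamma_d$ is the supremum of the violations that can hide behind $d$ moments. The $d$-th moment becomes visible when some combination of offer and cell is observed $d$ times, which takes order $(Js)^{1-1/d}$ observations.

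\section{Tests of the necessary conditions}\label{sec:tests}

\subsection{A test that attains the bounds}

A \emph{block} consists of a set $\mathcal K$ of $s$ offers, a disjoint set $\mathcal J$ of $R'$ offers, and a set of $sM$ cells on which $p_j(c)\le p_k(c)$ should hold for all $j\in\mathcal J$ and $k\in\mathcal K$. Define
\[
W=\frac1{R's}\sum_{j\in\mathcal J}\sum_{k\in\mathcal K}\sum_c(p_j(c)-p_k(c))_+,\qquad\bar p=\frac1{R'}\sum_{j\in\mathcal J}\sum_cp_j(c).
\]
We use a Poisson number of observations, so that the counts $N_{kc}$ and $N_{jc}$ are independent Poisson variables. Write their means as $n_1p_k(c)/s$ and $n_2p_j(c)/R'$. The first step estimates a ceiling for each cell.

\begin{lemma}[Estimated ceilings]\label{lem:ceiling}\ \\
For $\varepsilon,\alpha'\in(0,1)$ there are $A,G\ge1$, depending only on $\varepsilon$, $\alpha'$, and $M$, with the following property. If $n_1\ge As^2/\log(2s)$, the counts $N_{kc}$ yield numbers $g_c\ge1/(Gs)$ with $\sum_cg_c\le G$ such that, with probability at least $1-\alpha'$,
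\begin{align}\label{eq:ceiling}
g_c\ge\min_{k\in\mathcal K}p_k(c)\ \text{ for all }c,\qquad\frac1s\sum_{k\in\mathcal K}\sum_c(g_c-p_k(c))_+\le\varepsilon.
\end{align}
\end{lemma}

The proof is in Appendix~\ref{A:ceiling}. The second step checks whether the probabilities $p_j(c)$ respect these ceilings. Let $T_m$ be the Chebyshev polynomial of degree $m$. Substituting $x=\cosh^2t$ in \eqref{eq:gamma} gives
\begin{align}\label{eq:gammaT}
\gamma_d=\sup_{x>1}\frac{1-1/x}{T_{d-1}(\sqrt x)^2}.
\end{align}
For $d\ge2$, the function $Q(x)=\gamma_dx\,[T_{d-1}(\sqrt x)^2-1]=\sum_{i=1}^dq_ix^i$ is a polynomial with $q_d>0$. By \eqref{eq:gammaT} and because $|T_{d-1}|\le1$ on $[0,1]$,
\begin{align}\label{eq:Q}
Q(x)\le0\ \text{ for }0\le x\le1,\qquad Q(x)\ge(x-1)_+-\gamma_dx\ \text{ for }x\ge0.
\end{align}
With $w_c=g_c/R'$, the test statistic is
\[
\widehat Q=\sum_{j\in\mathcal J}\sum_cw_c\sum_{i=1}^dq_i\frac{N_{jc}(N_{jc}-1)\cdots(N_{jc}-i+1)}{(n_2w_c)^i}.
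\]

\begin{proposition}[Block test]\label{prop:block}\ \\
For $d\ge2$ and $\varepsilon,\alpha'\in(0,1)$ there is an $A$, depending only on $d$, $\varepsilon$, $\alpha'$, and $M$, with the following property. If $n_1\ge As^2/\log(2s)$ and $n_2\ge A(R's)^{1-1/d}$, then $\Prob[\widehat Q>\varepsilon]$ is at most $2\alpha'$ when $W=0$, and at least $1-2\alpha'$ when $W\ge\gamma_d\bar p+3\varepsilon$.
\end{proposition}

The proof is in Appendix~\ref{A:block}. The test for Theorem~\ref{thm:main}(a) combines block tests for the inequalities with independence tests for the equalities. It controls size whenever \eqref{eq:cond} holds. Hence, where our bounds match, further implications of Assumption~\ref{ass:nos} can save at most a constant factor against these alternatives.

\subsection{Testing one condition at a time}

Suppose instead that each condition $i$ in \eqref{eq:cond} has its own test. This test may use all the data, and has level $\alpha_i$ over the populations that satisfy Assumptions~\ref{ass:iv} and \ref{ass:eta} and condition $i$. Call a procedure \emph{separate} if $\sum_i\alpha_i\le\alpha$ and it rejects only when one of these tests does. Bonferroni and Holm corrections of the individual conditions are examples.

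\begin{proposition}[Separate tests]\label{prop:separate}\ \\
In the setting of Section~\ref{sec:setting}, let $J$ be large enough given $\alpha$, $\eta$, and $\gamma$, and let $n\le J^2/4$. For every cluster size, there is a population satisfying Assumptions~\ref{ass:iv} and \ref{ass:eta} and $V\ge\gamma\eta$ at which every separate procedure rejects with probability at most $2\alpha$.
\end{proposition}

The proof is in Appendix~\ref{A:separate}. NOS test jointly within each pair of offers before applying a Holm correction, so this proposition does not cover their exact implementation. The lower bounds in our theorems place no restriction on the test.

\section{Fuzzy RDD with treatment clusters}\label{sec:rdd}

In the application of NOS, each student has a preferred field $r_1$ and a next-best field $r_2$, and an admission cutoff decides which one is offered. Students with different rankings may differ in any way, so observations with the same offer cannot be pooled across rankings.

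We consider the local randomization version of this design with two clusters. The observed ranking $(r_1,r_2)$ is uniform on $S_1\times S_2$. Given the ranking, a fair coin that is independent of potential choices and outcomes sets $Z=r_1$ or $Z=r_2$. The distribution of potential choices and outcomes may depend on the ranking. For each pair $(j,k)$, Assumption~\ref{ass:nos} and the quantities $\phi_{ljk}^y$ in \eqref{eq:V} now condition on $(r_1,r_2)=(j,k)$. All other definitions are unchanged.

\begin{theorem}[Sample size with ranking-specific populations]\label{thm:rdd}\ \\
In this design, $n^*\asymp J^3/\log J$ for every $\eta\in(0,1/4]$ and $\gamma\in(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{A:rdd}. Conditioning on rankings thus multiplies the required sample size by another factor of order $J$.

\section{Conclusion}\label{sec:conc}

Clustering reduces the number of treatment effects and weakens the identifying assumptions. It also replaces testable equalities by inequalities, and this paper quantifies the cost. In our design, the sample size needed for falsification rises from order $J$ without clustering to order $J^2/\log J$ with two clusters. In between, and for small noncompliance rates, its exponent can jump at explicit sizes of the violation.

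We have not determined the rate at the thresholds $\gamma=\gamma_d$ in general, the thresholds for $\eta>\eta_0$, or the effect of unequal cluster sizes and other designs. The constants are not optimized. The theorems therefore describe how the problem scales with $J$, and do not assess the power of the tests that NOS carry out with 22 fields of study.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:ceiling}}\label{A:ceiling}

Choose $\delta$ such that $1/\delta$ is an integer and $13\delta(M+4)\le\varepsilon$. Let $s_0\ge2$ be a large constant that depends on $\delta$, $\alpha'$, and $M$, and take $A\ge16/\delta$.

Suppose first that $s\le s_0$. There are then at most $s_0^2M$ probabilities $p_k(c)$. For large $A$, with probability at least $1-\alpha'$ all estimates $\hat p_k(c)=\min(1,sN_{kc}/n_1)$ have error at most $\varepsilon/(2sM)$. The numbers $g_c=\min_k\hat p_k(c)+\varepsilon/(2sM)$ have the required properties.

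Now let $s>s_0$, and split each count at random into two independent Poisson halves.

\emph{Step 1: rescaling.} Let $\mu_c=s^{-1}\sum_kp_k(c)$. The total of the first halves in cell $c$ is Poisson with mean $n_1\mu_c/2$. Divide it by $n_1/2$ to get $\hat\mu_c$, and set $\theta_c=2\hat\mu_c+1/s$. The event $\theta_c<\mu_c$ requires $\mu_c>1/s$ and $\hat\mu_c<\mu_c/2$, so by the Chernoff bound it has probability at most $\exp(-n_1/(16s))$. Since $\sum_c\mu_c\le1$, Chebyshev's inequality gives $\Prob[\sum_c\theta_c>M+4]\le2/n_1$. If $\sum_c\theta_c>M+4$, output $g_c=1/s$ for all $c$. Otherwise continue. For large $s_0$, with probability at least $1-\alpha'/2$ we continue and have $\theta_c\ge\mu_c$ for all $c$. Condition on first halves for which this holds.

Fix $c$ and put $x_k=p_k(c)/\theta_c$, so that $s^{-1}\sum_kx_k\le1$. The second halves have means $n_1\theta_cx_k/(2s)$. Let $\tau=4/(\delta\log s)$. Because $n_1\theta_c/(2s)\ge A/(2\log(2s))\ge\tau$, we can thin them to independent Poisson variables $N_k$ with means $\tau x_k$.

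\emph{Step 2: a bounded estimator.} This step follows the idea of the support size estimator of \citet{wuyang}, with an entire function in place of a polynomial. Let $\chi(u)=\sum_{m\ge0}(-u)^m/(2m)!$, which equals $\cos\sqrt u$ for $u\ge0$ and $\cosh\sqrt{-u}$ for $u\le0$. For $t\in\{\delta,2\delta,\dots,2\}$ define $F_t(x)=2\delta[\chi((x-t)/\delta)-1]$. Then
\begin{align}\label{eq:F}
-4\delta\le F_t(x)\le0\ \text{ for }x\ge t,\qquad F_t(x)\ge t-x\ \text{ for }x\le t.
\end{align}
By the Taylor series of $F_t$, the variable $\tau^{-N_k}F_t^{(N_k)}(0)$ has mean $e^{-\tau x_k}F_t(x_k)$. Since $\binom{m+i}{i}\le\binom{2m+2i}{2i}$,
\[
|\chi^{(i)}(u)|\le\sum_{m\ge0}\frac{(m+i)!\,|u|^m}{m!\,(2m+2i)!}\le\frac{i!}{(2i)!}\cosh\sqrt{|u|}\le\frac{\cosh\sqrt{|u|}}{i!}.
\]
Therefore, for all $i\ge0$,
\[
|\tau^{-i}F_t^{(i)}(0)|\le2\delta\cosh\big(\sqrt{2/\delta}\big)\frac{(\tau\delta)^{-i}}{i!}\le2\delta\cosh\big(\sqrt{2/\delta}\big)\,s^{1/4}.
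\]
By Hoeffding's inequality, $\Psi_c(t)=s^{-1}\sum_k\tau^{-N_k}F_t^{(N_k)}(0)$ is within $\delta$ of its mean except with probability $2e^{-\kappa\sqrt s}$, where $\kappa>0$ depends only on $\delta$. For large $s_0$, this holds for all $2sM/\delta$ pairs $(c,t)$ with probability at least $1-\alpha'/2$, and also $e^{-2\tau}\ge1/2$. On this event, \eqref{eq:F} gives
\begin{align}\label{eq:Psi}
\Psi_c(t)\le\delta\ \text{ if }t\le\min_kx_k,\qquad\Psi_c(t)\ge\frac1{2s}\sum_k(t-x_k)_+-5\delta\ \text{ for all }t.
\end{align}

\emph{Step 3: the ceiling.} Let $t_c$ be the smallest grid point with $\Psi_c(t)>\delta$, or $t_c=2$ if there is none. Set $g_c=t_c\theta_c$, so that $g_c\ge\delta/s$ and $\sum_cg_c\le2(M+4)$. Under \eqref{eq:Psi} such a grid point exists, because $\Psi_c(2)\ge1/2-5\delta>\delta$. The first part of \eqref{eq:Psi} gives $t_c>\min_kx_k$. The second part gives $s^{-1}\sum_k(t_c-\delta-x_k)_+\le12\delta$, which is trivial if $t_c=\delta$. Hence $s^{-1}\sum_k(g_c-p_k(c))_+\le13\delta\theta_c$, and summing over $c$ proves \eqref{eq:ceiling}. \qed

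\subsection{Proof of Proposition~\ref{prop:block}}\label{A:block}

Condition on ceilings that satisfy \eqref{eq:ceiling}. They are independent of the counts $N_{jc}$. With $x_{jc}=p_j(c)/g_c$, the count $N_{jc}$ has mean $n_2w_cx_{jc}$, and so $\E\widehat Q=\sum_{j,c}w_cQ(x_{jc})$.

If $W=0$, then all $x_{jc}\le1$, and \eqref{eq:Q} gives $\E\widehat Q\le0$. In general $(p_j(c)-p_k(c))_+\le(p_j(c)-g_c)_++(g_c-p_k(c))_+$, so that \eqref{eq:ceiling} and \eqref{eq:Q} give
\[
\E\widehat Q\ge\sum_{j,c}w_c(x_{jc}-1)_+-\gamma_d\bar p\ge W-\varepsilon-\gamma_d\bar p.
\]
This is at least $2\varepsilon$ if $W\ge\gamma_d\bar p+3\varepsilon$.

Let $N$ be Poisson with mean $\lambda$. The unbiased estimator of a polynomial $f(\lambda)$ has variance $\sum_{i\ge1}\lambda^if^{(i)}(\lambda)^2/i!$. This follows by comparing coefficients in $\E[(1+t)^N(1+u)^N]=e^{\lambda t}e^{\lambda u}e^{\lambda tu}$. Write $K$ for constants that depend only on $d$, and let $v_{jc}=w_c(1+x_{jc})^d$. Since $|Q^{(i)}(x)|\le K(1+x)^{d-i}$ for $x\ge0$,
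\[
\Var\widehat Q\le K\sum_{i=1}^d\sum_{j,c}\frac{w_c^2(1+x_{jc})^{2d-i}}{(n_2w_c)^i}=K\sum_{i=1}^d\sum_{j,c}\frac{v_{jc}^{2-i/d}}{(n_2w_c^{1-1/d})^i}.
\]
We have $w_c\ge1/(GR's)$, so that $n_2w_c^{1-1/d}\ge A/G$. Because $1\le2-i/d\le2$, for $A\ge G$ the variance is at most $K(G/A)(1+\sum_{j,c}v_{jc})^2$.

The polynomial $Q$ has degree $d$ and a positive leading coefficient, and $Q\ge-\gamma_d\ge-1/4$ on $[0,\infty)$. Hence $(1+x)^d\le K(1+Q(x))$ for $x\ge0$, and $\sum_{j,c}v_{jc}\le K(G+\E\widehat Q)$. It follows that
\[
\Var\widehat Q\le\frac{KG^3}{A}\big(1+(\E\widehat Q)_+\big)^2.
\]
For large $A$, Chebyshev's inequality bounds the conditional error probability by $\alpha'$, both when $\E\widehat Q\le0$ and when $\E\widehat Q\ge2\varepsilon$. Adding the probability that \eqref{eq:ceiling} fails completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{A:upper}

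Let $\Delta=(\gamma-\gamma_d)\eta/3$. If $V\ge\gamma\eta$, then $V_2\ge\gamma_d\eta+\Delta$, or $V_1\ge\Delta$, or $V_3\ge\Delta$. For each case we give tests that distinguish it from $V=0$ with arbitrarily small fixed error probabilities, when $n$ is a large enough multiple of \eqref{eq:rate}. The number of tests is bounded in $C$ and $s$, so it suffices to reject when one of them does. The block tests use a Poisson number of observations with mean $n/2$, which exceeds $n$ with probability at most $2/n$.

\emph{Control cells.} Apply Proposition~\ref{prop:block} with $\mathcal K=S_b$, $\mathcal J$ equal to its complement, the cells with $l\in S_b$, and $\varepsilon=\Delta/3$. Here $n_1=n_2=n/4$, $W=V_2$, and $\bar p=\Prob[D\in S_b|Z\notin S_b]\le\eta$.

\emph{Cells of the offered cluster.} Since $(-\phi_{ljk}^y)_+\le p_k(l,y)$, we have $V_1\le\eta/(C-1)$. No test is needed unless $C-1\le\eta/\Delta$. In that case consider, for each $a\ne b$, the block with $\mathcal K=S_a$, $\mathcal J=S_b$, and the cells with $l\in S_a$. It has $n_1=n/(4(C-1))$ and $n_2=n/4$, and $V_1$ is the average of $W$ over these blocks. Apply Proposition~\ref{prop:block} to each block, with $\varepsilon=\Delta/6$ and a degree $d'$ such that $\gamma_{d'}\le\Delta/2$. The sample is large enough because $s^{2-2/d'}\lesssim s^2/\log(2s)$.

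\emph{Equalities.} We use the independence test of \citet{adk}. For a distribution on a product of two sets of size at most $N$, it takes $O(N/\varepsilon^2)$ draws. With probability at least $2/3$, it accepts if the distribution is a product, and rejects if its $\ell_1$ distance from every product distribution is at least $\varepsilon$. Majority voting reduces the error probabilities to any fixed level.

Let $H$ be a random union of clusters, which includes each cluster other than $S_b$ independently with probability $1/2$. If $H$ is empty, do not reject. Otherwise keep the observations with $Z\in H\cup S_b$, an event of probability at least $1/2$. Let $X=(D,Y)$ if $D\notin H\cup S_b$, and let $X$ equal one extra symbol otherwise. Test whether $X$ and $Z$ are independent, as they are when $V=0$.

Let $V_3(H)$ be the part of $V_3$ with $j\in H$ and $l\notin H$. Since $\E V_3(H)=V_3/4$ and $V_3(H)\le V_3$, we have $V_3(H)\ge V_3/8$ with probability at least $1/8$. Let $P$ be the distribution of $(Z,X)$ among the kept observations, $P_Z$ its first marginal, and $\nu_z$ the distribution of $X$ given $Z=z$. For any product distribution $\mu\otimes\nu$, the triangle inequality gives
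\[
V_3(H)\le\frac1R\sum_{j\in H}\|\nu_j-\nu\|_1+\frac1s\sum_{k\in S_b}\|\nu_k-\nu\|_1\le2\|P-P_Z\otimes\nu\|_1\le4\|P-\mu\otimes\nu\|_1.
\]
Thus, if $V_3\ge\Delta$, then with probability at least $1/8$ the distribution $P$ is at distance at least $\Delta/32$ from every product. A bounded number of independent draws of $H$, each tested with order $J$ observations, detects this case. \qed

\subsection{Three lemmas for the lower bounds}\label{A:lemmas}

In the constructions below $Y$ is constant, and we write $p_z(l)=\Prob[D=l|Z=z]$. We specify $p_z(l)$ for $l\ne z$ and set $p_z(z)=1-\sum_{l\ne z}p_z(l)$. Such an array is \emph{admissible} if $p_z(z)>1/2$ for all $z$. Every admissible array comes from a population that satisfies Assumption~\ref{ass:iv}: draw the $D(z)$ independently, and note that the matrix in that assumption is strictly diagonally dominant.

\begin{lemma}[Matching moments]\label{lem:match}\ \\
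Let $N$ of the entries $p_z(l)$ with $l\ne z$ be random, all with $\Prob[Z=z]\le\rho$, and fix the others. Let $F_0$ and $F_1$ be distributions on $[0,h]$ whose first $r-1$ moments agree, where $4n\rho h\le r$. Suppose that $\Prob[\min_zp_z(z)\le1/2+h]\le\zeta$ whenever the random entries are independent and each has distribution $F_0$ or $F_1$. Let $f$ be the rejection probability of a test at admissible arrays, and zero at other arrays. Then
\begin{align}\label{eq:match}
|\E_1f-\E_0f|\le N\zeta+2N\left(\frac{6n\rho h}{r}\right)^r,
\end{align}
where under $\E_i$ the random entries are independent with distribution $F_i$.
\end{lemma}

\begin{proof}
Change the distribution of the entries from $F_0$ to $F_1$ one at a time. In each step, condition on all entries except the one being changed, whose value we call $u$. With probability at least $1-\zeta$, the array is admissible for every $u\in[0,h]$.

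In that case $f(u)=\sum_\omega\psi(\omega)\prod_{i=1}^nP_u(\omega_i)$, where the sum is over samples, $\psi(\omega)\in[0,1]$ is the test, and the probabilities $P_u$ of a single observation are affine in $u$. This is a polynomial in $u$. Only $p_z(l)$ and $p_z(z)$ depend on $u$, so for complex $u$ we have $\sum_{\omega_1}|P_u(\omega_1)|\le1+2\rho|u|$. Hence $|f(u)|\le e^r$ for $|u|\le t=r/(2n\rho)$, and by Cauchy's estimate the coefficient of $u^i$ is at most $e^rt^{-i}$ in absolute value.

The $i$-th moments of $F_0$ and $F_1$ agree for $i<r$ and differ by at most $h^i$ otherwise. Since $h/t\le1/2$, the conditional expectation of $f$ changes by at most $2e^r(h/t)^r\le2(6n\rho h/r)^r$. Summing over the $N$ steps gives \eqref{eq:match}.
\end{proof}

The next lemma is an explicit version of the priors of \citet{wuyang} and \citet{aliakbarpour}.

\begin{lemma}[Hiding mass below a floor]\label{lem:floor}\ \\
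For $B\ge1$ and every integer $r\ge1$, there are random variables $U_0\in[1,11Br^2]$ and $U_1\in[0,11Br^2]$ whose first $r$ moments agree, with $\E U_0\le3/2$ and $\Prob[U_1\ne0]\le5/(2B)$.
\end{lemma}

\begin{proof}
For $i=0,\dots,r$, let $v_i=1+9r^2\sin^2(i\pi/(2r))\ge1+9i^2$ and $u_i=1+Bv_i$. Let $e_0=e_r=1/2$ and $e_i=1$ otherwise. We have $\sum_i(-1)^ie_i\cos(mi\pi/r)=0$ for $0\le m<r$, and $u_i$ is affine in $\cos(i\pi/r)$. Hence $\sum_i(-1)^ie_iP(u_i)=0$ for all polynomials $P$ of degree less than $r$. For a polynomial $f$ of degree at most $r$, apply this to the divided difference
\[
P(u)=\frac{f(0)}u-\frac{f(1)}{u-1}+\frac{f(u)}{u(u-1)}.
\]
With $a_0=\sum_i(-1)^ie_i/u_i$, $a_1=\sum_i(-1)^ie_i/(u_i-1)$, and $w_i=e_i/(u_i(u_i-1))$, this gives
\[
a_0f(0)+\sum_{i\text{ even}}w_if(u_i)=a_1f(1)+\sum_{i\text{ odd}}w_if(u_i).
\]
The terms of the two alternating sums decrease from $i=1$ onward, so $a_0\ge\frac1{2(1+B)}-\frac1{1+10B}>0$ and $a_1\ge\frac1{2B}-\frac1{10B}=\frac2{5B}$. Both sides therefore define positive measures with the same total mass, which is at least $2/(5B)$. Normalize the left side to obtain $U_1$ and the right side to obtain $U_0$. Then $\Prob[U_1\ne0]\le\frac{5B}2\sum_ie_i(Bv_i)^{-2}\le\frac5{2B}$ and $\E U_0-1\le\frac{5B}2\sum_{i\text{ odd}}(9Bi^2)^{-1}<\frac12$.
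\end{proof}

The last lemma shows that the polynomial $Q$ cannot be improved.

\begin{lemma}[Hiding mass above a ceiling]\label{lem:above}\ \\
Let $d\ge3$ and $\gamma<\gamma_{d-1}$. There are $x^*>1$ and random variables $X_0\in[0,1]$ and $X_1\in[0,x^*]$ whose first $d-1$ moments agree, with $\E(X_1-1)_+>\gamma\,\E X_0>0$.
\end{lemma}

\begin{proof}
Let $m=d-2$, and let $x^*$ attain the supremum in \eqref{eq:gammaT} for $\gamma_{d-1}$. Take the nodes $t_i=\cos^2(i\pi/(2m))$ for $i=0,\dots,m$, which decrease from one to zero. Lagrange interpolation gives numbers $\ell_i$ of sign $(-1)^i$ such that $f(x^*)=\sum_i\ell_if(t_i)$ for all polynomials $f$ of degree at most $m$. The polynomial $T_m(\sqrt x)^2$ equals one at the even nodes and zero at the odd nodes. Hence
\[
\frac{1-1/x^*}{\sum_{i\text{ even}}\ell_i}=\frac{1-1/x^*}{T_m(\sqrt{x^*})^2}=\gamma_{d-1}>\gamma.
\]
Move $t_m$ to a small positive value and recompute the $\ell_i$. By continuity, their signs are unchanged and the ratio on the left still exceeds $\gamma$.

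For a small $\kappa>0$, let $X_0$ have mass $\kappa\ell_i/t_i$ at each even node. Let $X_1$ have mass $\kappa|\ell_i|/t_i$ at each odd node and mass $\kappa/x^*$ at $x^*$. Put the remaining mass of both variables at zero. Interpolation with $f(x)=x^{q-1}$ gives $\E X_0^q=\E X_1^q$ for $q=1,\dots,d-1$. Finally, $\E X_0=\kappa\sum_{i\text{ even}}\ell_i$ and $\E(X_1-1)_+=\kappa(1-1/x^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{A:lower}

We first check that $n^*\ge1$, which holds if both hypotheses are nonempty. Full compliance satisfies all three assumptions. For the alternative, let a share $\eta/2$ take a fixed control treatment after every offer outside $S_b$, and a fixed treatment outside $S_b$ after every control offer. Let everyone else follow every offer, and give the two groups different constant outcomes. Then Assumptions~\ref{ass:iv} and \ref{ass:eta} hold and $V=\eta$. It therefore suffices to prove each lower bound when the corresponding term is large.

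In each construction below, unspecified entries $p_z(l)$ with $l\ne z$ are zero. We show that, with probability tending to one, the array is admissible, satisfies Assumption~\ref{ass:eta}, is generated by a population satisfying Assumption~\ref{ass:nos} under $F_0$, and has $V\ge\gamma\eta$ under $F_1$. A test with both error probabilities at most $\alpha$ then has $\E_1f-\E_0f\ge1-2\alpha-o(1)$. No such test exists if the right side of \eqref{eq:match} is at most $(1-2\alpha)/2$.

\emph{The term $s^2/\log(2s)$.} Let $s\to\infty$, $g=\eta/s$, and $r=\lceil4\log s\rceil$. Apply Lemma~\ref{lem:floor} with a fixed $B$ such that $1-5/(2B)>\gamma$. Set $p_j(m)=g$ for $j\notin S_b$ and $m\in S_b$. The random entries are $p_k(m)$ for distinct $k,m\in S_b$, and $F_i$ is the distribution of $gU_i$. The noncompliance rate is exactly $\eta$.

Under $F_0$, an admissible array has $p_k(m)\ge g$ for all $k,m\in S_b$. For each $m\in S_b$, let a share $g$ always take $m$. Let the others follow every offer outside $S_b$, and take $m\in S_b$ with probability $(p_k(m)-g)/(1-\eta)$ after offer $k$. This population generates the array and satisfies Assumption~\ref{ass:nos}. Under $F_1$, $V_2$ is at least $g/s$ times the number of zeros among the $s(s-1)$ random entries, which exceeds $\gamma\eta$ with probability tending to one.

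Here $N\le s^2$, $\rho=1/(2s)$, and $h=11Br^2g$. For each $k$, the sum of the random entries has mean at most $3\eta/2\le3/8$. Hoeffding's inequality gives $\zeta\le s\exp(-\kappa s/r^4)$ for a constant $\kappa>0$. If $n\le\kappa's^2/\log s$ for a small constant $\kappa'$, then $6n\rho h/r\le1/e$, and the right side of \eqref{eq:match} tends to zero.

\emph{The term $J$.} If $s>J^{2/3}$, this bound follows from the previous one. So let $s\le J^{2/3}$ and $J\to\infty$. Choose $\eta'<\eta$ and $\varepsilon>0$ with $(1-\varepsilon)\eta'>\gamma\eta$, and let $g=\eta'/(2R)$. Set $p_k(l)=g$ for $k\in S_b$ and $l\notin S_b$. The random entries are $p_j(l)$ for distinct $j,l\notin S_b$. Let $F_0$ be the point mass at $g$, and let $F_1$ put mass $\varepsilon$ at $g/\varepsilon$ and the rest at zero.

Under $F_0$, the array arises when a share $g$ always takes $l$, for each $l\notin S_b$, and the others follow every offer. Assumption~\ref{ass:nos} then holds. Under both distributions the noncompliance rate converges in probability to $\eta'$. Under $F_1$, $V_3$ has mean $2(1-\varepsilon)g(R-s)$ and converges in probability to $(1-\varepsilon)\eta'$.

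Here $r=2$, $N\le R^2$, $\rho=1/(2R)$, and $h=g/\varepsilon$. Hoeffding's inequality gives $\zeta\le Je^{-\kappa J}$. For $n$ at most a small multiple of $J$, the right side of \eqref{eq:match} is $o(1)+O(n^2/J^2)$, which is small enough. This completes the proof of (b).

\emph{The term $(Js)^{1-1/d}$.} If $d=2$ or $s\le J^{1/d}$, this term is at most $J$. So let $d\ge3$, $s>J^{1/d}$, and $J\to\infty$. Take $X_0$, $X_1$, and $x^*$ from Lemma~\ref{lem:above}, and write $\E X_0=\mu$ and $\E(X_1-1)_+=\gamma'\mu$ with $\gamma'>\gamma$. Define $\eta_0=\mu/(4x^*)$. For $\eta\le\eta_0$, choose $\eta'<\eta$ with $\gamma'\eta'>\gamma\eta$, and let $g=\eta'/(\mu s)$. Set $p_k(m)=g$ for distinct $k,m\in S_b$. The random entries are $p_j(m)$ for $j\notin S_b$ and $m\in S_b$, and $F_i$ is the distribution of $gX_i$. With $h=x^*g<1/(4s)$, we always have $p_z(z)>3/4$, so $\zeta=0$.

Under $F_0$ we have $p_j(m)\le g$. For each $m\in S_b$, let a share $g$ take $m$ after every control offer. After an offer $j\notin S_b$, these individuals take $m$ with probability $p_j(m)/g$ and $j$ otherwise. The remaining share $1-sg$ follows every offer. This population generates the array and satisfies Assumption~\ref{ass:nos}. Under both distributions the noncompliance rate $R^{-1}\sum_{j,m}p_j(m)$ converges in probability to $\eta'$. Under $F_1$,
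\[
V_2=\frac{s-1}{Rs}\sum_{j,m}(p_j(m)-g)_+
\]
converges in probability to $\gamma'\eta'>\gamma\eta$.

Here $r=d$, $N=Rs$, and $\rho h\le1/(8N)$. If $n\le\kappa N^{1-1/d}$ with $\kappa\le1$, the right side of \eqref{eq:match} is at most $2N(n/N)^d\le2\kappa^d$. A small $\kappa$ and $R\ge J/2$ give (c). \qed

\subsection{Proof of Proposition~\ref{prop:separate}}\label{A:separate}

Choose $\eta'\in(\gamma\eta,\eta)$ and let $g=\eta'/R$. Let $P$ have a constant outcome, $p_j(j)=1$ for $j\notin S_b$, and $p_k(k)=1-\eta'$ and $p_k(l)=g$ for $k\in S_b$ and $l\notin S_b$. Then $V=\eta'(1-1/R)\ge\gamma\eta$ for large $J$.

Every violated condition involves distinct $j,l\notin S_b$. It holds with equality under the distribution $P^{jl}$ that differs from $P$ only in that $p_j(l)=g$ and $p_j(j)=1-g$. For large $J$, this distribution satisfies Assumptions~\ref{ass:iv} and \ref{ass:eta}.

Let $E$ be the event that no offer $j\notin S_b$ is observed more than $R$ times. Since $n\le R^2$, each such count has mean at most $R/2$, and the Chernoff bound gives $P(E)\to1$. For each sample in $E$, the likelihood under $P$ is at most $(1-g)^{-R}\le4/3$ times that under $P^{jl}$. Hence, for every condition $i$, the probability under $P$ that $E$ occurs and test $i$ rejects is at most $4\alpha_i/3$. The procedure rejects with probability at most $4\alpha/3+o(1)$. \qed

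\subsection{Proof of Theorem~\ref{thm:rdd}}\label{A:rdd}

For the lower bound, $n^*\ge1$ follows as in Appendix~\ref{A:lower}. For large $s$, use the construction for the term $s^2/\log(2s)$ with $S_b=S_2$, drawing the entries $p_k(m)$ independently for each ranking $(j,k)$. The proof of Lemma~\ref{lem:match} is unchanged when offers are replaced by combinations of a ranking and an offer. Now $\rho=1/(2s^2)$, $N\le s^3$, and $\zeta\le s^2\exp(-\kappa s/r^4)$. Each ranking can be given its own population, so admissible arrays under $F_0$ satisfy Assumption~\ref{ass:nos} as before. Under $F_1$, $V$ is at least $g/s^2$ times the number of zeros among the $s^2(s-1)$ random entries, and exceeds $\gamma\eta$ with probability tending to one. If $n\le\kappa's^3/\log s$ for a small constant $\kappa'$, the right side of \eqref{eq:match} is at most $o(1)+2s^3e^{-r}$, which tends to zero.

For the upper bound, $|x|=x+2(-x)_+=-x+2x_+$ gives
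\[
V=\frac1{2s^2}\sum_{j,k,l,y}|\phi_{ljk}^y|-\big(\Prob[D\in S_1|Z\in S_1]-\Prob[D\in S_1|Z\in S_2]\big).
\]
The first term is the total variation distance between the distributions of $(r_1,r_2,D,Y)$ given $Z\in S_1$ and given $Z\in S_2$, which have at most $N=s^2JM$ support points. \citet{vv} show that this distance can be estimated to any fixed accuracy, with any fixed confidence, from $O(N/\log N)$ draws of each distribution. The second term is a difference of two means. Estimate $V$ to within $\gamma\eta/3$, and reject if the estimate exceeds $\gamma\eta/2$. \qed

\end{document}
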